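\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal Z}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\eps}{\varepsilon}

\title{Oracle-Efficient Reinforcement Learning\\ via the Disagreement Coefficient}
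\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A central goal in reinforcement learning (RL) with general value function approximation is to reduce exploration to least-squares regression. The main existing reductions need a bounded eluder dimension, a block MDP, or a surprise bound, which requires every policy to be exploratory. Zhu, Wang and Lee asked whether a bounded disagreement coefficient suffices in general MDPs. We prove that it does. Under their Bellman-completeness assumption, our algorithm accesses the function class only through a regression oracle and has regret $O(\mathrm{poly}(H)\sqrt{\theta\iota K\ln A})$. Here $\theta$ is the disagreement coefficient, $\iota$ is a log-covering number, $H$ is the horizon, $K$ is the number of episodes and $A$ is the number of actions. The dependence on $\theta$, $\iota$ and $K$ is optimal up to logarithms. The same algorithm has polylogarithmic regret whenever there is an action gap along optimal trajectories, and it needs to know neither $\theta$ nor the gap. As a consequence, the star number can replace the eluder dimension in oracle-efficient RL. The proof rests on a multiplicative policy update which, in $\lceil H\ln A\rceil$ rounds, turns error bars that are narrow on the training distribution into error bars that are narrow under every policy.
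\end{abstract}

\section{Introduction}

RL problems with large state spaces are usually solved by fitting value functions from a class $\F$ by least squares. One would like an algorithm that explores provably well and uses no other way of accessing $\F$. The most general sample-efficient methods do not have this form, since they solve global optimization problems over hypotheses \citep{jin2021,foster2021,xie2023}.

Three lines of work do reduce RL to regression. \citet{wang2020} and \citet{kong2021} assume a bounded eluder dimension. This is a worst case over all sequences of inputs, and it is infinite already for threshold functions on the line. \citet{foster2020} use the value function disagreement coefficient. This quantity depends on the data distribution and governs gap-dependent regret in contextual bandits, but their RL result holds only for block MDPs. \citet{zhu2023} treat general MDPs under a surprise bound. That condition requires the data of \emph{every} policy to determine a function in $\F$ at \emph{every} state-action pair, so it excludes problems in which exploration is hard. They close by asking whether a bounded disagreement coefficient yields a provably efficient algorithm without the block structure.

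The difficulty is that the disagreement coefficient describes one distribution at a time. It says that regression on data from a policy gives error bars that are narrow, on average, under that same policy. It does not say how many policies must be tried before the error bars are narrow under all of them. Earlier analyses bound this number by counting eluder steps or latent states, and neither count is available here.

We answer the question affirmatively by showing that no such count is needed. If each policy is obtained from the previous one by a suitable multiplicative update, then $\lceil H\ln A\rceil$ policies suffice for any given regression target, in every MDP. This leads to the following results.
\begin{itemize}
\item We obtain regret $O(H^6\sqrt{\theta\iota K\ln A})$ with a regression oracle (Theorem~\ref{thm:main}). The coefficient $\theta$ is at most the surprise bound. Up to a logarithm it is also at most the star number, and hence at most the eluder dimension. A variant covers block MDPs and allows their emission distributions to overlap (Theorem~\ref{thm:pac}). One method thus covers all three settings above, as well as problems that lie in none of them.
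\item The same algorithm has regret $\widetilde O(\mathrm{poly}(H)\,\theta\iota/\Delta)$ when the action gap is at least $\Delta$. The gap is needed only at states that the optimal policy visits. A margin condition gives the rates between polylogarithmic and $\sqrt K$.
\item The algorithm fits a number of models that is logarithmic in $K$. It needs no cover of the state-action space, no subsampling and no knowledge of $\theta$. Its regret grows linearly in the misspecification error, where the bound of \citet{zhu2023} grows with the square root.
\end{itemize}
The price is a larger power of $H$ than in the specialized analyses. We have not optimized it.

\subsection{Related work}

\paragraph{Tabular reinforcement learning.}
Minimax and gap-dependent regret are well understood for finite MDPs \citep{azar2017,simchowitz2019}. Our outer loop is action elimination \citep{evendar2006}. Our gap-dependent analysis follows a trajectory through states where only one action remains, an idea used in the tabular case by \citet{xu2021}.

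\paragraph{Bandits.}
The disagreement coefficient and the star number come from active learning \citep{hanneke2007,hanneke2015}. \citet{foster2020} defined their versions for value functions. For contextual bandits they showed that these quantities are sufficient, and in a weak sense necessary, for logarithmic regret. The surprise bound is due to \citet{foster2018} and the eluder dimension to \citet{russo2013}. We compute error bars by adding one weighted point to a regression problem, following \citet{foster2018} and \citet{kong2021}.

\paragraph{Reinforcement learning with function approximation.}
For classes of bounded eluder dimension, sharper and gap-dependent bounds are known \citep{agarwal2023,velegkas2022}. The framework of \citet{foster2021} can exploit a small star number, but it needs online estimation and the solution of a minimax problem. Oracle-efficient algorithms for linear and low-rank MDPs fit transition models or use min-max oracles \citep{agarwal2020,mhammedi2023,hu2026}. For linear classes, efficient learning is possible under a weaker completeness assumption than ours \citep{golowich2024a,fan2026}. \citet{golowich2024b} give cryptographic evidence that exploration is harder than regression without error bars. The KWIK framework \citep{li2011} reduces RL to learners that report their uncertainty on adversarial input sequences. We need small uncertainty only on i.i.d.\ inputs, as in the reliable learning model of \citet{rivest1988}.

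\paragraph{Multiplicative updates.}
The update $\pi\leftarrow\pi Q/V$ is known as reward-weighted regression, and it has been studied as a method for maximizing reward \citep{dayan1997,strupl2022}. With a single state and leverage scores in place of $Q$, it is the multiplicative algorithm for optimal design \citep{silvey1978}. \citet{cohen2019} analyzed that algorithm by a telescoping product, and we borrow this step. What we add is that the geometric mean of the resulting value functions satisfies a Bellman inequality for all policies at once, even when each one is only an upper bound learned from its own policy's data.

\section{Preliminaries}

An episodic MDP has a state space $\cS$, a set $\A$ of $A\ge2$ actions, a horizon $H$, transition kernels $P_h$, mean rewards $r_h$ and an initial distribution $\mu$. Observed rewards lie in $[0,1]$ and may be random. Policies are Markov and may be randomized. We write $d_h^\pi$ for the law of $(s_h,a_h)$ under $\pi$. The value functions $V_h^\pi$, $V_h^*$, $Q_h^*$ and an optimal policy $\pi^*$ are defined as usual. For $V:\cS\to\mathbb R$, let
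\[
P_hV(s,a)=\E_{s'\sim P_h(\cdot\mid s,a)}[V(s')],\qquad \cT_hV=r_h+P_hV .
\]
All functions and suprema below are assumed measurable.

The agent plays policies $\pi^{(1)},\dots,\pi^{(K)}$ in $K\ge2$ episodes, for $T=HK$ steps in total. Its regret and the suboptimality of a policy are
\[
\Reg(K)=\sum_{k=1}^K\Big(V_1^*(s_1^k)-V_1^{\pi^{(k)}}(s_1^k)\Big),\qquad
\Sub(\pi)=\E_{s\sim\mu}\big[V_1^*(s)-V_1^\pi(s)\big].
\]

\paragraph{Gaps.}
Let $\gap_h(s)$ be the difference between the two largest entries of $Q_h^*(s,\cdot)$. It is zero if two actions are optimal. For $\Delta>0$, let
\[
p(\Delta)=\Pr\nolimits_{\pi^*}\Big\{\min_{h\le H}\gap_h(s_h)<\Delta\Big\}.
\]

\paragraph{Norms and additional notation.}
For a measure $\rho$, let $\|f\|_\rho^2=\int f^2\,d\rho$. For a sequence $\Z=(z_1,\dots,z_n)$ of state-action pairs, let $\|f\|_\Z^2=\sum_if(z_i)^2$. We write $x_+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$. The symbols $\lesssim$ and $O$ hide absolute constants, and $\widetilde O$ also hides logarithms.

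\section{Algorithm}

We state the assumptions and define the disagreement coefficient, and then describe the algorithm. Its guarantees are in Section~\ref{sec:results}.

\subsection{Assumptions}

The agent is given a class $\F$ of functions from $\cS\times\A$ to $[0,H+1]$. It accesses $\F$ through a \emph{regression oracle}. Given finitely many points $z_i$, real labels $y_i$ and weights $\lambda_i\ge0$, the oracle returns a minimizer of $\sum_i\lambda_i(f(z_i)-y_i)^2$ over $\F$. The class need not be convex.

\begin{assumption}[Bellman-completeness]\label{as:complete}
We have $\cT_hV\in\F$ for all $h\in[H]$ and all $V:\cS\to[0,H]$.
\end{assumption}

This is the assumption of \citet{wang2020}, \citet{foster2020}, \citet{kong2021} and \citet{zhu2023}. It is stronger than asking only that $\F$ contain the backups of its own members.

\begin{assumption}[Bounded covering number]\label{as:cover}
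The class $\F$ contains a $(1/K)$-net for the supremum norm of finite size $\N$.
\end{assumption}

We fix a failure probability $\delta\in(0,1)$ and set
\[
\iota=\ln(4K\N^2/\delta),\qquad \eps_0=\sqrt{\iota/K}.
\]

\paragraph{Disagreement coefficient.}
For a distribution $\rho$ on $\cS\times\A$, a center $\bar f\in\F$ and a radius $\eps$, define the local width
\[
w_\rho(z;\bar f,\eps)=\sup\big\{|f(z)-\bar f(z)|:\ f\in\F,\ \|f-\bar f\|_\rho\le\eps\big\}.
\]

\begin{definition}[Disagreement coefficient]
Let
\[
\theta_\rho=\sup_{\bar f\in\F}\ \sup_{\eps\ge\eps_0}\ \frac{\E_{z\sim\rho}\big[w_\rho(z;\bar f,\eps)^2\big]}{\eps^2},
\qquad
\theta=\max\Big\{1,\ \sup_{\pi,h}\theta_{d_h^\pi}\Big\}.
\]
\end{definition}

This is the second-moment form of the coefficient of \citet{foster2020}. Their tail form $\theta^{\rm val}$ is the supremum of $(u^2/\eps^2)\Pr_\rho\{w_\rho>u\}$ over $u,\eps\ge\eps_0$. Integrating the tail gives $\theta_\rho\le1+2\theta^{\rm val}\ln(2T)$, with $\theta^{\rm val}$ taken at the worst center.

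The surprise bound $L_1$ is the least constant with $\|f-f'\|_\infty^2\le L_1\|f-f'\|_{d_h^\pi}^2$ for all $f,f'\in\F$ and all $\pi,h$. It controls the width everywhere. In contrast, $\theta$ says nothing about the width at points that the policy does not visit.

A \emph{star} at scale $u$ is a sequence $z_1,\dots,z_j$ for which there are $\bar f,f_1,\dots,f_j\in\F$ with
\[
|f_i(z_i)-\bar f(z_i)|>u\quad\text{and}\quad\sum_{i'\ne i}\big(f_i(z_{i'})-\bar f(z_{i'})\big)^2\le u^2\qquad\text{for all }i\in[j].
\]
The star number $\mathfrak s$ is the largest length of a star at any scale $u\ge\eps_0$. Every star is an eluder sequence, so $\mathfrak s$ is at most the $\eps_0$-eluder dimension. The next proposition is proved in Appendix~\ref{app:theta}. Bounds of the types (b) and (c) appear in \citet{foster2020}.

\begin{proposition}\label{prop:theta}
Let $\rho$ be a distribution on $\cS\times\A$.
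\begin{itemize}
\item[(a)] If $\rho=d_h^\pi$, then $\theta_\rho\le L_1$.
\item[(b)] We always have $\theta_\rho\le1+8\mathfrak s\ln(2T)$.
\item[(c)] If $\F$ lies in a linear space of dimension $d$, then $\theta_\rho\le d$.
\item[(d)] If $\rho$ is a mixture of $\rho_1,\dots,\rho_j$, then $\theta_\rho\le\sum_i\theta_{\rho_i}$.
\item[(e)] Suppose that $\F$ consists of $\ell$-sparse linear functions of $\phi:\cS\times\A\to\{-1,1\}^d$. If $\phi(z)$ has entropy at least $d\ln2-\kappa$ under $\rho$, then $\theta_\rho\lesssim\kappa+\ell\ln(2d)$.
\end{itemize}
\end{proposition}

\subsection{Algorithm}

Algorithm~\ref{alg:main} keeps a set of candidate actions at each state and shrinks it from epoch to epoch. It calls an exploration routine (Algorithm~\ref{alg:explore}), which in turn calls a regression routine (Algorithm~\ref{alg:fit}). All functions and sets are represented implicitly and are evaluated only at visited states.

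\begin{algorithm}[ht]
\caption{Least-squares value iteration with action elimination}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\A_h^1(s)\gets\A$ for all $h,s$
\FOR{epoch $m=1,2,\dots$, stopping as soon as $K$ episodes have been played}
\STATE $n_m\gets2^{\lceil m/H\rceil}$ and $V_{H+1}^m\gets0$
\FOR{$h=H,\dots,1$}
\STATE $\big(Q_h^m,(X_g^{m,h})_{g\le h}\big)\gets\texttt{Explore}\big(h,V_{h+1}^m,(\A_g^m)_{g\le H},n_m\big)$
\STATE $V_h^m(s)\gets\max_{a\in\A_h^m(s)}Q_h^m(s,a)$
\ENDFOR
\STATE $X_g^m\gets\sum_{h=g}^HX_g^{m,h}$ for all $g\in[H]$
\STATE $\A_g^{m+1}(s)\gets\{a\in\A_g^m(s):Q_g^m(s,a)\ge V_g^m(s)-2X_g^m(s)\}$ for all $g\in[H]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Epoch schedule}

Each epoch performs one pass of value iteration. The bonus $X_g^m(s)$ bounds the total regression error that any remaining policy can accumulate from state $s$ at step $g$. It is never added to the value estimates and is used only to discard actions. The batch size doubles once every $H$ epochs. This slow growth is needed for the gap-dependent bound.

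Each regression uses a batch drawn after its target function has been fixed. The complexity of the bonus therefore plays no role in the analysis.

\subsubsection{Regression with error bars}

Algorithm~\ref{alg:fit} returns a least-squares fit $\hat f$ and an error bar $b$. To evaluate $b(z)$, it asks the oracle how far the prediction at $z$ can be moved while the predictions on the sample change little. The parameter $\zeta$ is zero until Section~\ref{sec:mis}.

\begin{algorithm}[ht]
\caption{$\texttt{Fit}(\D,V)$}\label{alg:fit}
\begin{algorithmic}[1]
\STATE \textbf{Input:} transitions $\D=(z_i,r_i,s_i')_{i\le n}$ and a function $V:\cS\to[0,H]$
\STATE $\Z\gets(z_i)_{i\le n}$ and $\beta\gets16\big((H+1)^2\iota+n\zeta^2\big)$
\STATE $\hat f\gets\arg\min_{f\in\F}\sum_i\big(f(z_i)-r_i-V(s_i')\big)^2$
\STATE $\mathcal U\gets\{2^{-j}(H+1):j=0,1,\dots\}\cap(\sqrt{\beta/n},\infty)$
\STATE Call $u\in\mathcal U$ \emph{accepted at $z$} if, for at least one choice of sign,
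\[
\min_{f\in\F}\Big\{\|f-\hat f\|_\Z^2+\frac{4\beta}{u^2}\big(f(z)-\hat f(z)\pm u\big)^2\Big\}\le2\beta
\]
\STATE $b(z)\gets\zeta+\max\big(\{\sqrt{\beta/n}\}\cup\{u\in\mathcal U:u\text{ is accepted at }z\}\big)$
\STATE \textbf{Output:} $(\hat f,b)$
\end{algorithmic}
\end{algorithm}

\subsubsection{Multiplicative exploration}

Algorithm~\ref{alg:explore} estimates $\cT_hV$ under all remaining policies at once. The call $\texttt{Batch}(\pi,g,n)$ plays $\pi$ for $n$ new episodes and returns their transitions at step $g$.

In round $t$, the routine treats its error bar at step $h$ as a reward. It computes upper bounds $G^t$ and $W^t$ on the action values and state values of this reward under the current policy. It then multiplies the probability of each action by $G^t/W^t$. Since error bars are positive, $G^t$ and $W^t$ take values in $(0,H]$, and the update is well defined.

\begin{algorithm}[ht]
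\caption{$\texttt{Explore}(h,V,(\A_g)_{g\le H},n)$}\label{alg:explore}
\begin{algorithmic}[1]
\STATE \textbf{Input:} step $h$, function $V:\cS\to[0,H-h]$, nonempty action sets $\A_g(s)$, batch size $n$
\STATE $R\gets\lceil H\ln A\rceil$ and $\pi_g^1(\cdot\mid s)\gets\Unif(\A_g(s))$ for all $g\in[H]$
\FOR{round $t=1,\dots,R$}
\STATE $(f^t,b^t)\gets\texttt{Fit}(\texttt{Batch}(\pi^t,h,n),V)$
\STATE $G_h^t\gets\min\{H,b^t\}$ and $W_h^t(s)\gets\sum_a\pi_h^t(a\mid s)G_h^t(s,a)$
\FOR{$g=h-1,\dots,1$}
\STATE $\D\gets\texttt{Batch}(\pi^t,g,n)$
\STATE $(f,b)\gets\texttt{Fit}(\D,W_{g+1}^t)$ and $(f',b')\gets\texttt{Fit}(\D,0)$
\STATE $G_g^t\gets\min\{H,(f-f')_++b+b'\}$ and $W_g^t(s)\gets\sum_a\pi_g^t(a\mid s)G_g^t(s,a)$
\ENDFOR
\STATE $\pi_g^{t+1}(a\mid s)\gets\pi_g^t(a\mid s)\,G_g^t(s,a)/W_g^t(s)$ for $g\le h$, and $\pi_g^{t+1}\gets\pi_g^t$ for $g>h$
\ENDFOR
\STATE $Q(z)\gets\min\{f^{t(z)}(z),H-h+1\}$, where $t(z)\in\arg\min_tb^t(z)$
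\STATE $X_g(s)\gets A^{(h-g+1)/R}\prod_{t=1}^RW_g^t(s)^{1/R}$ for $g\le h$
\STATE \textbf{Output:} $\big(Q,(X_g)_{g\le h}\big)$
\end{algorithmic}
\end{algorithm}

\paragraph{Efficient computation.}
The algorithm starts at most $H\log_2K+1$ epochs, and each has at most $RH^2$ batches. It therefore fits $O(H^4\ln A\ln K)$ models. As in \citet{zhu2023}, evaluating an error bar takes further oracle calls, here $O(\ln K)$ per point. Every function needed at state $s$ and step $g$ is an explicit expression in the stored fits of step $g$ and their error bars, evaluated at $(s,a)$ for $a\in\A$. There are $O(H^3\ln A\ln K)$ such fits. The whole run thus makes $O(TAH^3\ln A\ln^2K)$ oracle calls, and all other work takes polynomial time.

\section{Theoretical results}\label{sec:results}

Our main result is the following. Its proof is in Appendices~\ref{app:bonus} and~\ref{app:main}.

\begin{theorem}[Main theorem]\label{thm:main}
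Suppose that Assumptions~\ref{as:complete} and~\ref{as:cover} hold. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:worst}
\Reg(K)\lesssim H^6\sqrt{\theta\iota K\ln A},
\end{equation}
and also, for all $\Delta\in(0,H]$ simultaneously,
\begin{equation}\label{eq:gap}
\Reg(K)\lesssim\frac{H^{13}\,\theta\iota\ln A\ln K}{\Delta}+H\Delta\,p(\Delta)\,K .
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
The argument has three steps.
\begin{itemize}
\item \textbf{Step 1: Error bars under one policy.} The error bars of \texttt{Fit} are valid everywhere. On the training distribution their norm is of order $H\sqrt{\theta\iota/n}$. Hence each $W^t$ is small under its own policy $\pi^t$, however poorly $\pi^t$ explores. This is the only step that uses $\theta$.
\item \textbf{Step 2: From one policy to all policies.} The product $\prod_tG_g^t(s,a)/W_g^t(s)$ telescopes to $\pi_g^{R+1}(a\mid s)/\pi_g^1(a\mid s)$, which is at most $A$. After taking geometric means over $t$, maximizing over actions therefore costs only a factor $A^{1/R}$. By H\"older's inequality, the transition costs nothing. Over $H$ steps the total loss is $A^{H/R}\le e$.
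\item \textbf{Step 3: Regret decomposition.} A surviving policy loses at most $4HX_g^m(s)$ from state $s$ at step $g$. Applying this at the initial state gives \eqref{eq:worst}. For \eqref{eq:gap}, we apply it at the first state where the bonus is comparable to the gap. All policies of some recent epoch reach that state in the same way, so the second-moment bound of Step~1 applies there.\qedhere
\end{itemize}
\end{proof}

If the gap is at least $\Delta$ along optimal trajectories, then $p(\Delta)=0$ and the second term of \eqref{eq:gap} vanishes. If $p(\Delta)=O(\Delta^\alpha)$, then optimizing $\Delta$ gives regret of order $K^{1/(2+\alpha)}$, up to logarithms and the factors in $H,\theta,\iota$. This exponent is familiar from plug-in classification and offline RL \citep{audibert2007,hu2021}. Remark~\ref{rem:ties} treats MDPs with several optimal actions.

\begin{remark}[Tightness]
Take $H=1$ and $j$ equally likely states, with $K\ge jA$ large. Rewards are Bernoulli with mean $1/2$, except that one unknown action per state has mean $1/2+c\sqrt{jA/K}$ for a small constant $c$. Every algorithm has expected regret $\Omega(\sqrt{jAK})$ on some such instance \citep{auer2002,agarwal2012}. For this class of $A^j$ functions we have $j\le\iota=\widetilde O(j)$. All widths are at most $c\sqrt{jA/K}$, so $\theta\le A$. The factor $\sqrt{\theta\iota K}$ in \eqref{eq:worst} is thus optimal up to logarithms.
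\end{remark}

\begin{remark}[Other regression methods]
Steps 2 and 3 use nothing about $\F$. One may replace \texttt{Fit} by any method whose error bars are positive and valid everywhere. If they have norm at most $\eps$ on the training distribution throughout an epoch, then every policy that survives the epoch is $44H^3\eps$-optimal.
\end{remark}

We now specialize the theorem.

\paragraph{Bounded surprise.}
By Proposition~\ref{prop:theta}(a), the regret is $O(H^6\sqrt{L_1\iota K\ln A})$. The bound of \citet{zhu2023} is linear in $L_1$ and in the larger of the log-covering numbers of $\F$ and $\cS\times\A$. It has a lower power of $H$.

\paragraph{Bounded star number.}
By Proposition~\ref{prop:theta}(b), both bounds hold with $\widetilde O(\mathfrak s+1)$ in place of $\theta$, for every MDP that satisfies Assumption~\ref{as:complete}. The star number, which \citet{foster2020} identified as the parameter governing logarithmic regret in contextual bandits, therefore suffices in RL as well.

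The improvement can be exponential. Let $\cS=[S]$, and suppose that $r_h(s,a)$ and $P_h(\cdot\mid s,a)$ depend on $s$ only through $\mathbf 1\{s\ge c_{h,a}\}$, for unknown thresholds $c_{h,a}$. Let $\F$ contain all functions into $[0,H+1]$ that have, for each action, at most one jump in $s$. Then Assumption~\ref{as:complete} holds and $\ln\N\lesssim A\ln(ST)$. A star cannot contain three points with the same action on the same side of the center's jump, because the witness for the middle point would need two jumps. So $\mathfrak s\le4A$, and the regret is $\widetilde O(H^6A\sqrt{K\ln S})$.

In this example the eluder dimension at scales below $1$ is at least $S$, and $L_1=\infty$. The family contains combination locks. A block MDP representation may need $S$ latent states, since the ratio of two transition laws may take $S$ values.

\paragraph{Sparse linear settings.}
For an $\ell$-sparse class in dimension $d$, we have $\ln\N\lesssim\ell\ln(dT)$. \citet{zhu2023} assume that the restricted eigenvalues of the feature covariance are bounded below by a constant under every policy. Then $L_1=O(\ell)$, and we obtain regret $\widetilde O(H^6\ell\sqrt K)$ without requiring sparse feature vectors.

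For binary features, Proposition~\ref{prop:theta}(e) replaces the eigenvalue condition. If the entropy deficit is at most $\kappa$ under every policy, the regret is $\widetilde O(H^6\sqrt{\ell(\ell+\kappa)K})$. For example, $\kappa/\ln2$ unknown coordinates may behave arbitrarily while the others are uniform noise. Restricted eigenvalues may then be zero.

\paragraph{Block and latent-variable MDPs.}
For block MDPs, \citet{foster2020} measure disagreement under uniformly random actions, and they bound the suboptimality of the returned policy. We can do the same. Define $\theta^{\rm u}$ like $\theta$, with $d_h^\pi$ replaced by the product of the law of $s_h$ under $\pi$ and $\Unif(\A)$.

\begin{theorem}\label{thm:pac}
Modify $\textup{\texttt{Batch}}(\pi,g,n)$ so that the action at step $g$ is drawn from $\Unif(\A)$. After $K$ episodes, let $\hat\pi$ be uniform on the current action sets. Under Assumptions~\ref{as:complete} and~\ref{as:cover}, with probability at least $1-\delta$, for all $\Delta\in(0,H]$,
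\[
\Sub(\hat\pi)\lesssim\min\left\{H^6\sqrt{\frac{A\theta^{\rm u}\iota\ln A}{K}},\ \ \frac{H^{13}A\theta^{\rm u}\iota\ln A}{\Delta K}+H\Delta\,p(\Delta)\right\}.
\]
\end{theorem}

Suppose that $\mu$ and all transition laws are mixtures of distributions $\psi_1,\dots,\psi_j$. Then Proposition~\ref{prop:theta}(d) gives $\theta^{\rm u}\le\max\{1,\sum_i\theta_{\psi_i\times\Unif(\A)}\}$. In a block MDP the $\psi_i$ have disjoint supports. Here they may overlap arbitrarily.

\section{Model Misspecification}\label{sec:mis}

The guarantees degrade gradually when backups lie only close to $\F$.

\begin{assumption}[Model misspecification]\label{as:mis}
A number $\zeta\ge0$ is known such that, for all $h$ and all $V:\cS\to[0,H]$, some $f\in\F$ satisfies $\|f-\cT_hV\|_\infty\le\zeta$.
\end{assumption}

\begin{theorem}\label{thm:mis}
Suppose that Assumptions~\ref{as:cover} and~\ref{as:mis} hold, and use this $\zeta$ in Algorithm~\ref{alg:fit}. With probability at least $1-\delta$,
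\[
\Reg(K)\lesssim H^6\sqrt{\theta\iota K\ln A}+H^3\sqrt\theta\,\zeta K .
\]
\end{theorem}

The proof is in Appendix~\ref{app:mis}. The corresponding additive term in \citet{zhu2023} is $\widetilde O(H^2\sqrt{L_1\zeta}\,K)$.

\section{Conclusion}

We have shown that a bounded disagreement coefficient suffices for oracle-efficient RL in general MDPs, with $\sqrt K$ regret in the worst case and polylogarithmic regret under a gap. Once regression comes with valid error bars, exploration costs only a polynomial in $H$ and $\ln A$.

Three questions remain. The first is the correct dependence on $H$. The second is whether polylogarithmic regret is possible when optimal actions are not unique and the gap is unknown, a case that the suboptimality bound of \citet{foster2020} covers for block MDPs. The third is how far Assumption~\ref{as:complete} can be weakened for general classes.

\appendix

\section{Analysis of the bonus function}\label{app:bonus}

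All lemmas are proved under Assumptions~\ref{as:cover} and~\ref{as:mis}. Assumption~\ref{as:complete} is the case $\zeta=0$. Throughout, let
\[
\eps(n)=56\sqrt{\theta\big((H+1)^2\iota/n+\zeta^2\big)}.
\]

\subsection{Analysis of Algorithm~\ref{alg:fit}}

\begin{lemma}[Error bars]\label{lem:fit}
Fix a step $g$, a function $V:\cS\to[0,H]$ and a distribution $\rho$. Let $\D$ consist of $n\le K$ independent transitions at step $g$ with $z_i\sim\rho$. With probability at least $1-\delta/(2K)$, the output of $\textup{\texttt{Fit}}(\D,V)$ satisfies
\[
|\hat f(z)-\cT_gV(z)|\le b(z)\ \text{ for all }z,\qquad
\|b\|_\rho\le14\sqrt{\max\{1,\theta_\rho\}\,\beta/n}.
\]
\end{lemma}

\begin{proof}
Let $B=H+1\ge2$, let $\mathcal C$ be the net of Assumption~\ref{as:cover}, and fix $f^\circ\in\F$ with $\|f^\circ-\cT_gV\|_\infty\le\zeta$. Put $y_i=r_i+V(s_i')$ and $\eta_i=y_i-\cT_gV(z_i)$. For a fixed function $q$ with $|q|\le B$, each of the following fails with probability at most $e^{-\iota}$:
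\begin{align}
\textstyle\sum_i\eta_iq(z_i)&\le\tfrac18\|q\|_\Z^2+B^2\iota,\label{eq:c1}\\
n\|q\|_\rho^2&\le2\|q\|_\Z^2+2B^2\iota.\label{eq:c2}
\end{align}
Indeed, given $\Z$, the $\eta_i$ are independent and centered, and each lies in an interval of length $B$. Hoeffding's lemma gives $\E[\exp(\sum_i\eta_iq(z_i)/B^2)\mid\Z]\le\exp(\|q\|_\Z^2/(8B^2))$. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives $\E\exp(-\|q\|_\Z^2/B^2)\le\exp(-n\|q\|_\rho^2/(2B^2))$. Markov's inequality now yields both claims.

We assume \eqref{eq:c1} for all $q\in\mathcal C-f^\circ$ and \eqref{eq:c2} for all $q\in\mathcal C-\mathcal C$. This fails with probability at most $2\N^2e^{-\iota}=\delta/(2K)$.

\emph{The fit.} Let $\hat q=\hat f-f^\circ$, and choose $q\in\mathcal C-f^\circ$ with $\|q-\hat q\|_\infty\le1/K$. Since $\hat f$ fits the labels at least as well as $f^\circ$,
\begin{align*}
\|\hat q\|_\Z^2&\le2\sum_i\big(y_i-f^\circ(z_i)\big)\hat q(z_i)
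\le2\sum_i\eta_iq(z_i)+2B+2\zeta\sqrt n\,\|\hat q\|_\Z\\
&\le\tfrac14\|q\|_\Z^2+2B^2\iota+2B+\tfrac14\|\hat q\|_\Z^2+4n\zeta^2 .
\end{align*}
We have $\|q\|_\Z^2\le2\|\hat q\|_\Z^2+2$ and $\iota\ge1$. Hence $\|\hat q\|_\Z^2\le8B^2\iota+8B+2+16n\zeta^2\le\beta$.

\emph{Validity.} Let $v=|\hat q(z)|\le B$. It suffices to show that $b(z)\ge\zeta+v$. This is clear if $v\le\sqrt{\beta/n}$. Otherwise some $u\in\mathcal U$ has $u/2<v\le u$. With the appropriate sign, the function $f^\circ$ has objective value at most $\beta+(4\beta/u^2)(u/2)^2=2\beta$. So $u$ is accepted at $z$.

\emph{Size.} Suppose that $u$ is accepted at $z$. Let $f$ be the corresponding minimizer and now put $q=f-\hat f$. Then $\|q\|_\Z^2\le2\beta$ and $|q(z)|\ge(1-1/\sqrt2)u\ge u/4$. Approximate $q$ within $2/K$ by a member of $\mathcal C-\mathcal C$ and apply \eqref{eq:c2}. Since $\beta\ge64$ and $2B^2\iota\le\beta/8$, we get
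\[
\sqrt n\,\|q\|_\rho\le\sqrt2\big(\sqrt{2\beta}+2\big)+\sqrt{\beta/8}+2\le3\sqrt\beta .
\]
It follows that, for every $z$,
\[
b(z)\le4\,w_\rho\big(z;\hat f,3\sqrt{\beta/n}\big)+\sqrt{\beta/n}+\zeta .
\]
The radius $3\sqrt{\beta/n}$ is at least $\eps_0$, and $\zeta\le\sqrt{\beta/n}$. Taking norms gives $\|b\|_\rho\le(12\sqrt{\theta_\rho}+2)\sqrt{\beta/n}$.
\end{proof}

Let $\cE$ be the event that every call $\texttt{Fit}(\D,V)$, with $\D=\texttt{Batch}(\pi,g,n)$, returns a pair satisfying
\begin{equation}\label{eq:good}
|\hat f-\cT_gV|\le b\ \text{ everywhere},\qquad\|b\|_{d_g^\pi}\le\eps(n).
\end{equation}
In each call, $\pi$ and $V$ are determined before the batch is drawn, and $V$ takes values in $[0,H]$. So Lemma~\ref{lem:fit} applies conditionally on the past. Each batch has at least two episodes and is used in at most two calls, so there are at most $K$ calls. Hence $\Pr\{\cE\}\ge1-\delta/2$.

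Lemmas~\ref{lem:bellman}--\ref{lem:sub} are deterministic statements on $\cE$. Their expectations refer to a new trajectory, with all computed functions held fixed.

\subsection{Analysis of Algorithm~\ref{alg:explore}}

Fix a completed call of \texttt{Explore}, with output $(Q,(X_g)_{g\le h})$. The first lemma is the core of the paper. Its conclusions hold for every remaining action, although each $W^t$ evaluates only one policy.

\begin{lemma}[Bellman inequality for the geometric mean]\label{lem:bellman}
On $\cE$, for every state $s$,
\begin{align*}
|Q(s,a)-\cT_hV(s,a)|&\le X_h(s)&&\text{for all }a\in\A_h(s),\\
P_gX_{g+1}(s,a)&\le X_g(s)&&\text{for all }g<h\text{ and }a\in\A_g(s).
\end{align*}
\end{lemma}

\begin{proof}
Write $\overline G_g=\prod_t(G_g^t)^{1/R}$ and $\overline W_g=\prod_t(W_g^t)^{1/R}$. For $g\le h$ and $a\in\A_g(s)$, the update rule gives
\[
\prod_{t=1}^R\frac{G_g^t(s,a)}{W_g^t(s)}=\frac{\pi_g^{R+1}(a\mid s)}{\pi_g^1(a\mid s)}\le A .
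\]
Therefore
\begin{equation}\label{eq:tele}
\overline G_g(s,a)\le A^{1/R}\,\overline W_g(s).
\end{equation}
Both $Q$ and $\cT_hV$ take values in $[0,H-h+1]$. So \eqref{eq:good} and the choice of $t(z)$ give $|Q-\cT_hV|\le\min_tG_h^t\le\overline G_h$. Together with \eqref{eq:tele}, this is the first claim.

Now let $g<h$, and consider the two fits of round $t$ at step $g$. We have $P_gW_{g+1}^t=\cT_gW_{g+1}^t-\cT_g0$, and this function takes values in $[0,H]$. By \eqref{eq:good}, it is within $b+b'$ of $(f-f')_+$. Hence
\begin{equation}\label{eq:sandwich}
P_gW_{g+1}^t\le G_g^t\le P_gW_{g+1}^t+2(b+b').
\end{equation}
H\"older's inequality with $R$ equal exponents yields
\[
P_g\overline W_{g+1}\le\prod_{t=1}^R\big(P_gW_{g+1}^t\big)^{1/R}\le\overline G_g .
\]
Multiply by $A^{(h-g)/R}$ and apply \eqref{eq:tele} to obtain the second claim.
\end{proof}

\begin{lemma}[Size of the bonus]\label{lem:size}
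Let $g\le h$. Let $\nu$ be a measure on $\cS$ that is at most the law of $s_g$ under $\pi^t$, for every $t\in[R]$. On $\cE$, we have $\|X_g\|_\nu\le11H\eps(n)$.
\end{lemma}

\begin{proof}
Fix $t$ and let $x_g=(\E_{\pi^t}[W_g^t(s_g)^2])^{1/2}$. Jensen's inequality gives $x_g\le\|G_g^t\|_{d_g^{\pi^t}}$. So $x_h\le\eps(n)$ by \eqref{eq:good}. For $g<h$, we combine \eqref{eq:sandwich}, \eqref{eq:good} and Jensen's inequality to get
\[
x_g\le\|P_gW_{g+1}^t\|_{d_g^{\pi^t}}+4\eps(n)\le x_{g+1}+4\eps(n).
\]
Thus $\|W_g^t\|_\nu\le x_g\le4H\eps(n)$. Since $A^{H/R}\le e$, the inequality of arithmetic and geometric means gives $X_g\le(e/R)\sum_tW_g^t$. The triangle inequality and $4e\le11$ finish the proof.
\end{proof}

\section{Analysis of the main algorithm}\label{app:main}

Let $\Pi^m$ be the set of policies that use only actions in $\A_g^m(s)$, for all $g$ and $s$. These sets decrease with $m$. Every policy $\pi^t$ formed in epoch $m$ belongs to $\Pi^m$.

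\begin{lemma}[Elimination]\label{lem:elim}
On $\cE$, the following hold for every completed epoch $m$, step $g$ and state $s$.
\begin{itemize}
\item[(a)] The set $\A_g^{m+1}(s)$ contains all optimal actions.
\item[(b)] Every $a\in\A_g^{m+1}(s)$ satisfies $V_g^*(s)-Q_g^*(s,a)\le4X_g^m(s)$.
\item[(c)] Every $\pi\in\Pi^{m+1}$ satisfies $V_g^*(s)-V_g^\pi(s)\le4HX_g^m(s)$.
\end{itemize}
\end{lemma}

\begin{proof}
Set $X_{H+1}^m=0$. Add the first inequality of Lemma~\ref{lem:bellman} for the call with $h=g$ to the second inequality for the calls with $h>g$. For $a\in\A_g^m(s)$, this gives
\begin{equation}\label{eq:super}
|Q_g^m-\cT_gV_{g+1}^m|(s,a)+P_gX_{g+1}^m(s,a)\le X_g^m(s).
\end{equation}
By induction on $m$, we may assume that each $\A_g^m(s)$ contains all optimal actions. In particular, $V_g^*(s)=\max_{a\in\A_g^m(s)}Q_g^*(s,a)$. Since $Q_g^*=\cT_gV_{g+1}^*$, backward induction on $g$ using \eqref{eq:super} shows that
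\[
|Q_g^m(s,a)-Q_g^*(s,a)|\le X_g^m(s)\ \text{ for }a\in\A_g^m(s),\qquad|V_g^m(s)-V_g^*(s)|\le X_g^m(s).
\]
An optimal action $a$ has $Q_g^m(s,a)\ge V_g^*(s)-X_g^m(s)\ge V_g^m(s)-2X_g^m(s)$, which proves (a). A surviving action $a$ has $Q_g^*(s,a)\ge V_g^m(s)-3X_g^m(s)\ge V_g^*(s)-4X_g^m(s)$, which proves (b).

By \eqref{eq:super}, the sequence $X_h^m(s_h)$ is a supermartingale under every $\pi\in\Pi^m$. For $\pi\in\Pi^{m+1}$, part (b) then gives
\begin{equation}\label{eq:pdl}
V_g^*(s)-V_g^\pi(s)=\E_\pi\Big[\sum_{h=g}^H\big(V_h^*(s_h)-Q_h^*(s_h,a_h)\big)\,\Big|\,s_g=s\Big]\le4HX_g^m(s),
\end{equation}
which is (c).
\end{proof}

For a trajectory, let $\tau_j$ be the first step $g$ with $|\A_g^j(s_g)|>1$, and let $\tau_j=H+1$ if there is none. Then $\tau_j$ is nondecreasing in $j$. The event $\{\tau_j\ge g\}$ is determined by $s_1,\dots,s_{g-1}$.

\begin{lemma}[Second moment along forced trajectories]\label{lem:forced}
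On $\cE$, for every completed epoch $j$, step $g$ and policy $\pi\in\Pi^j$,
\[
\E_\pi\big[\mathbf 1\{\tau_j\ge g\}\,X_g^j(s_g)^2\big]\le\big(11H^2\eps(n_j)\big)^2 .
\]
\end{lemma}

\begin{proof}
Let $\nu(\cdot)=\Pr_\pi\{\tau_j\ge g,\ s_g\in\cdot\}$. On $\{\tau_j\ge g\}$, only one action is available at each step before $g$. So $\nu$ is the same for all policies in $\Pi^j$. In particular, it is at most the law of $s_g$ under every policy formed in epoch $j$. Apply Lemma~\ref{lem:size} to each of the at most $H$ summands of $X_g^j$.
\end{proof}

\begin{lemma}[Suboptimality within an epoch]\label{lem:sub}
On $\cE$, for every epoch $m$ that is started, every $\pi\in\Pi^m$ and every $\Delta\in(0,H]$,
\begin{align}
\Sub(\pi)&\le44H^3\eps(n_m/2),\label{eq:sub1}\\
\Sub(\pi)&\le\frac{1936H^7\eps(n_m/2)^2}{\Delta}+H\Delta\,p(\Delta).\label{eq:sub2}
\end{align}
\end{lemma}

\begin{proof}
If $m\le H$, then $\eps(n_m/2)=\eps(1)\ge H$, and both bounds follow from $\Sub(\pi)\le H$. So let $m>H$ and $J=\{m-H,\dots,m-1\}$. Every epoch $j\in J$ is complete and has $n_j\ge n_m/2$.

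Lemma~\ref{lem:elim}(c) gives $\Sub(\pi)\le4H\,\E_\mu[X_1^{m-1}]$. Lemma~\ref{lem:forced} with $g=1$ then gives \eqref{eq:sub1}.

For \eqref{eq:sub2}, let $\sigma$ be the first step $g$ such that
\[
\tau_j\ge g\quad\text{and}\quad\gap_g(s_g)\le4X_g^j(s_g)\qquad\text{for some }j\in J,
\]
and let $\sigma=H+1$ if there is none. The event $\{\sigma=g\}$ is determined by $s_1,\dots,s_g$.

We claim that $\sigma\le\tau_m$. We may assume that $\tau_m\le H$. The $H+1$ numbers $\tau_{m-H}\le\dots\le\tau_m$ then lie in $[H]$. So $\tau_j=\tau_{j+1}=g$ for some $j\in J$ and some $g\le\tau_m$. At least two actions lie in $\A_g^{j+1}(s_g)$, and Lemma~\ref{lem:elim}(b) gives $\gap_g(s_g)\le4X_g^j(s_g)$. Hence $\sigma\le g$, which proves the claim.

By the claim, each set $\A_g^m(s_g)$ with $g<\sigma$ is a singleton. By Lemma~\ref{lem:elim}(a), its element is the unique optimal action. Thus $\pi$ agrees with $\pi^*$ before step $\sigma$. Define
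\[
Y_g=\max_{j\in J}\mathbf 1\{\tau_j\ge g\}\,X_g^j(s_g).
\]
Since $\pi\in\Pi^{j+1}$ for all $j\in J$, the identity in \eqref{eq:pdl} and Lemma~\ref{lem:elim}(c) give
\[
\Sub(\pi)=\E_\pi\big[\mathbf 1\{\sigma\le H\}\,(V_\sigma^*-V_\sigma^\pi)(s_\sigma)\big]\le H\,\E_\pi\big[\mathbf 1\{\sigma\le H\}\,4Y_\sigma\big].
\]
On $\{\sigma\le H\}$ we have $\gap_\sigma(s_\sigma)\le4Y_\sigma$. Separating the cases $4Y_\sigma<\Delta$ and $4Y_\sigma\ge\Delta$, we obtain
\[
4Y_\sigma\le\Delta\,\mathbf 1\{\gap_\sigma(s_\sigma)<\Delta\}+\frac{16}{\Delta}\sum_{g=1}^H\sum_{j\in J}\mathbf 1\{\tau_j\ge g\}\,X_g^j(s_g)^2 .
\]
The trajectory up to $s_\sigma$ has the same law under $\pi$ and $\pi^*$. Hence $\Pr_\pi\{\sigma\le H,\ \gap_\sigma(s_\sigma)<\Delta\}\le p(\Delta)$. By Lemma~\ref{lem:forced}, each of the $H^2$ terms in the double sum has expectation at most $121H^4\eps(n_m/2)^2$. This proves \eqref{eq:sub2}.
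\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The regret $\xi_k$ of episode $k$ lies in $[0,H]$ and has conditional mean $\Sub(\pi^{(k)})$. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\big(\sum_{i\le k}(\xi_i-2\Sub(\pi^{(i)}))/H\big)$ is a supermartingale. Also $\ln(2/\delta)\le\iota$ and $\Reg(K)\le HK$. So with probability at least $1-\delta/2$,
\begin{equation}\label{eq:conv}
\Reg(K)\le2\sum_{k=1}^K\Sub(\pi^{(k)})+H\min\{\iota,K\}.
\end{equation}
The last term is absorbed by both \eqref{eq:worst} and \eqref{eq:gap}. We work on the intersection of this event with $\cE$. As $\zeta=0$, we have $\eps(n_m/2)\lesssim H\sqrt{\theta\iota/n_m}$.

Let $K_m\le RH^2n_m$ be the number of episodes played in epoch $m$, and let $\bar n=K/(RH^3)$. Each power of two is the batch size of at most $H$ epochs. Splitting the epochs according to whether $n_m\le\bar n$ gives
\begin{equation}\label{eq:sum}
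\sum_m\frac{K_m}{\sqrt{n_m}}\lesssim RH^3\sqrt{\bar n}+\frac{K}{\sqrt{\bar n}}=2\sqrt{RH^3K}.
\end{equation}
By \eqref{eq:sub1} and $R\lesssim H\ln A$,
\[
\sum_k\Sub(\pi^{(k)})\lesssim H^4\sqrt{\theta\iota}\,\sqrt{RH^3K}\lesssim H^6\sqrt{\theta\iota K\ln A}.
\]
This proves \eqref{eq:worst}. By \eqref{eq:sub2}, epoch $m$ contributes at most $O(RH^{11}\theta\iota/\Delta)+H\Delta p(\Delta)K_m$ to the same sum. There are $O(H\ln K)$ epochs, which proves \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
A modified batch has distribution $\rho$ equal to the product of the law of $s_g$ under $\pi$ and $\Unif(\A)$. Thus $d_g^\pi\le A\rho$. By Lemma~\ref{lem:fit}, the event \eqref{eq:good} holds for all calls with probability at least $1-\delta/2$, once $\theta$ is replaced by $A\theta^{\rm u}$ in $\eps(n)$. Lemmas~\ref{lem:bellman}--\ref{lem:sub} use the data only through \eqref{eq:good}, so they remain valid.

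Let $M$ be the index of the current action sets. Then $K\le\sum_{m\le M}RH^2n_m\le2RH^3n_M$. Apply Lemma~\ref{lem:sub} to $\hat\pi\in\Pi^M$ and use $n_M\ge K/(2RH^3)$.
\end{proof}

\begin{remark}[Several optimal actions]\label{rem:ties}
Suppose that a number $\Delta\in(0,H]$ is known such that $V_h^*(s)-Q_h^*(s,a)$ is always zero or at least $\Delta$. Change the elimination step so that it keeps only one surviving action whenever $4X_g^m(s)<\Delta$. By Lemma~\ref{lem:elim}(b), that action is optimal. Each action set therefore still contains an optimal action, which is all that the proofs of parts (b) and (c) require.

Now $|\A_g^{j+1}(s)|>1$ implies $4X_g^j(s)\ge\Delta$. Repeat the proof of \eqref{eq:sub2} with the constant $\Delta$ in place of $\gap_g(s_g)$. The actions before $\sigma$ are again optimal, and the case $4Y_\sigma<\Delta$ cannot occur. Theorems~\ref{thm:main} and~\ref{thm:pac} then hold for this $\Delta$ with the term involving $p(\Delta)$ removed.
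\end{remark}

\section{Proof of Proposition~\ref{prop:theta}}\label{app:theta}

\begin{proof}
Fix $\bar f\in\F$ and $\eps\ge\eps_0$, and write $w(z)=w_\rho(z;\bar f,\eps)$.

(a) The definition of $L_1$ gives $w(z)^2\le L_1\eps^2$ for every $z$.

(b) Let $u\ge\eps$ and $q=\Pr_\rho\{w>u\}$. Draw $j=\lfloor u^2/(2\eps^2)\rfloor+1$ independent points from $\rho$. Call an index $i$ good if some $f\in\F$ has $|f-\bar f|(z_i)>u$ and $\sum_{i'\ne i}(f-\bar f)(z_{i'})^2\le u^2$.

Condition on a point $z_i$ with $w(z_i)>u$. Choose $f$ with $|f-\bar f|(z_i)>u$ and $\|f-\bar f\|_\rho\le\eps$. The sum over the other points has mean at most $(j-1)\eps^2\le u^2/2$. By Markov's inequality, $i$ is then good with probability at least $1/2$. The good points form a star, so $jq/2\le\mathfrak s$, and hence $q\le4\mathfrak s\eps^2/u^2$. Since $w\le H+1$ and $\eps\ge K^{-1/2}$,
\[
\E_\rho[w^2]\le\eps^2+\int_\eps^{\max\{\eps,H+1\}}2u\cdot\frac{4\mathfrak s\eps^2}{u^2}\,du\le\eps^2\big(1+8\mathfrak s\ln(2T)\big).
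\]

(c) Let $\phi$ be a basis of the span of $\F$. Let $\Sigma=\E_\rho[\phi\phi^\top]$, with pseudoinverse $\Sigma^+$. Almost surely $\phi(z)$ lies in the range of $\Sigma$, and then $w(z)^2\le\eps^2\phi(z)^\top\Sigma^+\phi(z)$. The expectation of the right side is $\eps^2\operatorname{rank}\Sigma\le\eps^2d$.

(d) Write $\rho=\sum_i\lambda_i\rho_i$, omitting zero weights. Then $w(z)\le w_{\rho_i}(z;\bar f,\eps/\sqrt{\lambda_i})$ for every $i$. Hence $\E_\rho[w^2]\le\sum_i\lambda_i\theta_{\rho_i}\eps^2/\lambda_i=\eps^2\sum_i\theta_{\rho_i}$.

(e) Let $x=\phi(z)$ and $\Sigma=\E_\rho[xx^\top]$. The law of $x$ has relative entropy at most $\kappa$ with respect to the uniform law $U$ on the cube. Let $\Lambda$ be the orthogonal projection onto the eigenvectors of $\Sigma$ with eigenvalue at most $1/2$, and let $j$ be its rank.

We first show that $j\lesssim\kappa+1$. We may assume that $j\ge1$. Since $\E_\rho[x^\top\Lambda x]\le j/2$, the event $\{x^\top\Lambda x\le3j/4\}$ has probability at least $1/3$ under $\rho$. The Hanson--Wright inequality \citep{rudelson2013} states that, for an absolute constant $c>0$ and every matrix $M$,
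\[
\Pr\nolimits_U\big\{|x^\top Mx-\operatorname{tr}M|\ge y\big\}\le2\exp\big(-c\min\{y^2/\|M\|_F^2,\ y/\|M\|\}\big).
\]
So the same event has probability at most $2e^{-cj/16}$ under $U$. The data processing inequality gives $\kappa\ge\frac13(cj/16-\ln2)-\ln2$, as required.

For $I\subseteq[d]$ of size $\min\{2\ell,d\}$, let $\Lambda_I$ be the orthogonal projection onto the span of $\{e_i-\Lambda e_i:i\in I\}$. For a standard Gaussian vector $\gamma$,
\[
\E_Ue^{\|\Lambda_Ix\|_2^2/4}=\E_\gamma\E_Ue^{\gamma^\top\Lambda_Ix/\sqrt2}\le\E_\gamma e^{\|\Lambda_I\gamma\|_2^2/4}\le2^\ell .
\]
There are at most $d^{2\ell}$ sets $I$. The variational formula for relative entropy therefore gives
\[
\E_\rho\max_I\|\Lambda_Ix\|_2^2\le4(\kappa+2\ell\ln d+\ell\ln2).
\]

Now let $f-\bar f=v^\top\phi$, where $v$ is $2\ell$-sparse and $v^\top\Sigma v\le\eps^2$. The vector $v-\Lambda v$ has squared norm at most $2\eps^2$ and lies in the range of some $\Lambda_I$. Almost surely $x$, and hence $\Lambda x$, lies in the range of $\Sigma$. Writing $v^\top x=v^\top\Lambda x+(v-\Lambda v)^\top x$, we get
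\[
w(z)^2\le2\eps^2\,x^\top\Lambda\Sigma^+\Lambda x+4\eps^2\max_I\|\Lambda_Ix\|_2^2 .
\]
The first term has expectation at most $2\eps^2j$. Combining the bounds gives $\theta_\rho\lesssim\kappa+\ell\ln(2d)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mis}}\label{app:mis}

\begin{proof}
Lemma~\ref{lem:sub} was proved for general $\zeta$, and $\eps(n_m/2)\lesssim H\sqrt{\theta\iota/n_m}+\sqrt\theta\,\zeta$. On $\cE$, the bounds \eqref{eq:sub1} and \eqref{eq:sum} give
\[
\sum_k\Sub(\pi^{(k)})\lesssim H^4\sqrt{\theta\iota}\sum_m\frac{K_m}{\sqrt{n_m}}+H^3\sqrt\theta\,\zeta K\lesssim H^6\sqrt{\theta\iota K\ln A}+H^3\sqrt\theta\,\zeta K .
\]
Inequality \eqref{eq:conv} does not depend on $\zeta$, and it completes the proof.
\end{proof}

\end{document}
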